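# On the existence of an exact arctangent law for infinitely many kernel principal components

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a unitarily invariant random covariance operator on a finite-dimensional kernel space, an arctangent formula gives the probability that one principal component is more correlated with a response than another. Unitary invariance is impossible in infinite dimensions, but we show that the formula is not. We construct an injective random covariance operator for which it holds exactly, for all pairs of components and every finite-variance response whose regression function is a nonzero member of the kernel space. Even the complete ranking of the components, and of their finite subsets, has the same distribution for all such responses. The operator can be realised by a functional predictor with the linear kernel, or by a real predictor with a specially built bounded continuous kernel. We also prove limits on any example of infinite rank. Its eigenvalues must depend on its eigenfunctions and have summable square roots. The result for subsets cannot hold if the eigenvalues almost surely follow a power law. A bounded set of winning margins of at least one can be covered by the formula if and only if it is finite.

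**MSC 2020 subject classifications:** Primary 62H25; secondary 60B11.

**Keywords and phrases:** Arctangent law, Dimension Reduction, Kernel Principal Components, Random Operators, Unitary Invariance.

## 1. Introduction

Kernel principal component analysis (KPCA; Schölkopf, Smola and Müller, 1998) orders functions of a predictor $X$ by their variance. It does so by diagonalising a covariance operator $\Sigma$ on a Hilbert space $\mathcal H$, which in many applications is infinite-dimensional. The leading functions are then often used to predict a response $Y$ that played no part in choosing them. Cook (2007) reviews the long argument over the classical form of this practice.

Li (2007) proposed to explain its success by letting nature choose the parameters at random. Artemiou and Li (2009) proved, for a linear model under symmetry assumptions, that the higher-ranking of two components is the more correlated with the response with probability above $1/2$. Ni (2011) found the exact probability under spherical symmetry. Artemiou and Li (2013) treated more general regression models.

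Jones, Artemiou and Li (2020) removed the regression model. Let $(\lambda_j,u_j)$ be the eigen-pairs of $\Sigma$ and put $\rho_j=\mathrm{Corr}[g(Y),u_j(X)\mid\Sigma]$. Suppose that $Y\perp\!\!\!\perp\Sigma\mid X$ and that $f=E[g(Y)\mid X=\cdot\,]$ belongs to $\mathcal H$. Their theorem 3 states, subject to nondegeneracy conditions, that if $\mathcal H$ is finite-dimensional and $\Sigma$ is unitarily invariant then

$$P(\rho_i^2\ge\rho_j^2)=(2/\pi)E\{\arctan[(\lambda_i/\lambda_j)^{1/2}]\},\qquad i<j.\tag{1}$$

We call (1) the arctangent law. Its right side does not involve the response.

No nonzero compact random operator on an infinite-dimensional space is unitarily invariant; see Jones and Artemiou (2020) for the underlying absence of spherical distributions. Jones, Artemiou and Li (2020, section 5) therefore left the model-free case open in infinite dimensions. The closest later work is Jones and Artemiou (2021), which gives an infinite-dimensional model-free result. As we understand that result, it postulates invariance for a finite set of components and compares members of that set. Symmetry among the eigenfunctions cannot cover all pairs at once. It would make $E\langle f,u_j\rangle^2$ independent of $j$, against Bessel's inequality.

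We ask whether (1) can nevertheless hold for all pairs and all nonzero $f\in\mathcal H$ when $\Sigma$ has infinite rank. Our main result, theorem 1, constructs an operator for which it does. For this operator the entire ranking of $\rho_1^2,\rho_2^2,\ldots$ is distributed as that of $\lambda_1Z_1^2,\lambda_2Z_2^2,\ldots$, where the $Z_j$ are independent standard normal variables. The eigenfunctions necessarily favour some directions. We cancel the effect exactly, by coupling rare changes of orientation with rare changes of the eigenvalues.

Theorems 2, 3 and 4 show that the unusual features of this example are forced. The dependence and the rare events are needed even for (1). The extension to subsets of components excludes almost sure power-law decay. The Cauchy distribution behind the finite-dimensional proof gives a formula for $P(\rho_i^2\ge t\rho_j^2)$ at every margin $t$. In infinite rank, any finite set of margins can be retained, but no interval of them can.

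Section 2 illustrates the cancellation in two dimensions and section 3 formulates the problem. The construction is in section 4 and the impossibility results are in section 5. Section 6 concludes.

## 2. Some evidence from two dimensions

Let $\mathcal H=\mathbb R^2$. Let $u_1$ and $f$ make angles $\phi$ and $\psi$ with the first axis, and put $\theta=\arctan[(\lambda_2/\lambda_1)^{1/2}]$. The second component is the more correlated one exactly when $\phi$ is within $\theta$ of $\psi+\pi/2$, modulo $\pi$. If $\phi$ has density $(1\pm\cos2\phi)/\pi$ on $[0,\pi)$, this happens with probability

$$(2\theta\mp\sin2\theta\cos2\psi)/\pi .$$

The first term is what (1) predicts. The second is an error that depends on the response.

Suppose nature uses the plus sign and the angle $\theta$ with probability $1-p$, and otherwise uses the minus sign and an angle $\theta'$. The errors cancel for every $\psi$ if $(1-p)\sin2\theta=p\sin2\theta'$. For fixed $\theta'$, the required $p$ tends to zero with $\theta$. A large eigenvalue gap therefore lets a rare event repair a biased orientation. We will make such a repair infinitely many times, with summable probabilities.

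## 3. Technical formulation of the problem

Let $\mathcal H$ be a real, separable, infinite-dimensional Hilbert space of functions of $X$, with a fixed orthonormal basis $(e_j)$. The distribution of $X$ is random, and its covariance operator satisfies $\langle f_1,\Sigma f_2\rangle=\mathrm{Cov}[f_1(X),f_2(X)\mid\Sigma]$. We write $Z_1,Z_2,\ldots$ for independent standard normal variables that are independent of everything else.

**Assumption 1.** *Almost surely, $\Sigma$ has finite trace and infinitely many nonzero eigenvalues $\lambda_1>\lambda_2>\cdots$, all of them simple.*

The corresponding unit eigenfunctions are $u_1,u_2,\ldots$. Their signs play no role.

Suppose that $Y\perp\!\!\!\perp\Sigma\mid X$, that $0<\mathrm{Var}[g(Y)\mid\Sigma]<\infty$, and that $f=E[g(Y)\mid X=\cdot\,]$ is a nonzero member of $\mathcal H$. Then $\mathrm{Cov}[g(Y),u_j(X)\mid\Sigma]=\lambda_j\langle f,u_j\rangle$, so

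$$\rho_j^2=\frac{\lambda_j\langle f,u_j\rangle^2}{\mathrm{Var}[g(Y)\mid\Sigma]}.\tag{2}$$

The denominator cancels from every comparison. We therefore work with the sequences

$$y^f=(\lambda_j\langle f,u_j\rangle^2)_{j\ge1},\qquad y^*=(\lambda_jZ_j^2)_{j\ge1}.$$

For a margin $t>0$ define

$$P_{ij}(f;t)=P(y_i^f\ge t\,y_j^f),\qquad \Pi_{ij}(t)=(2/\pi)E\{\arctan[(\lambda_i/(t\lambda_j))^{1/2}]\}.$$

Since $Z_j/Z_i$ is standard Cauchy, $\Pi_{ij}(t)=P(y_i^*\ge t\,y_j^*)$. The law (1) says that $P_{ij}(f;1)=\Pi_{ij}(1)$.

Fix a finite set $C\subset\mathbb R$ containing $-1$, $0$ and $1$. The *pattern* of a finite or infinite sequence $y$ is the family of signs

$$S(y)=\Big(\operatorname{sgn}\sum_jc_jy_j\Big)_c ,$$

where $c$ ranges over the finitely supported sequences with entries in $C$, of the same length as $y$.

**Definition 1.** *The operator $\Sigma$ is $C$-exact if $S(y^f)\overset{\mathcal D}=S(y^*)$ for every nonzero $f\in\mathcal H$.*

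This property implies (1), and more generally $P_{ij}(f;t)=\Pi_{ij}(t)$ whenever $-t\in C$. The components are uncorrelated, so the population $R^2$ from regressing $g(Y)$ on those in a finite set $A$ is $\sum_{j\in A}\rho_j^2$. A $C$-exact operator thus gives the joint ranking of all these regressions a distribution that is free of the response.

## 4. Exact predictive power of KPCA in infinite dimensions

We first show how to join two finite-dimensional examples while hardly moving their eigenvectors. We then pass to the limit, and finally supply a predictor and a kernel.

### 4.1. Balanced random frames

Let $O(n)$ be the orthogonal group, with Haar probability measure $dR$ and operator norm $\|\cdot\|$. For $\lambda\in(0,\infty)^n$ and $a\in\mathbb R^n$, write $\lambda a^2$ for the vector with entries $\lambda_ja_j^2$. The letters $Z$ and $Z'$ denote independent standard normal vectors of the appropriate lengths.

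**Definition 2.** *A random pair $(U,\lambda)\in O(n)\times(0,\infty)^n$ is balanced if $S(\lambda(U^{\mathrm T}v)^2)\overset{\mathcal D}=S(\lambda Z^2)$ for every nonzero $v\in\mathbb R^n$.*

Patterns are unchanged by positive scaling. A Haar distributed $U$ and a nonrandom $\lambda$ therefore form a balanced pair.

**Lemma 1.** *Let $(U,\lambda)$ and $(V,\mu)$ be independent balanced pairs of dimensions $n$ and $m$. Let $b>0$ and $0<\delta<1$. There is a random pair $(R,\xi)\in O(n+m)\times(0,b)$, independent of $(U,\lambda,V,\mu)$, such that:*

1. *$\xi$ takes finitely many values;*
2. *$P(\|R-I\|>\delta)\le\delta$;*
3. *the pair $\big(R(U\oplus V),(\lambda,\xi\mu)\big)$ is balanced.*

Balance imposes equations for every direction $v$. We reduce them to finitely many by smoothing with a polynomial approximate identity, a device familiar from proofs of the Weierstrass theorem. The remaining equations are solved as in section 2.

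*Proof.* Put $N=n+m$. For $s\in(0,b)$, a unit vector $v=(v',v'')\in\mathbb R^n\times\mathbb R^m$ and a pattern $\sigma$, define

$$h_s(v)_\sigma=P\big\{S\big(\lambda(U^{\mathrm T}v')^2,\ s\mu(V^{\mathrm T}v'')^2\big)=\sigma\big\}-P\big\{S(\lambda Z^2,\ s\mu Z'^2)=\sigma\big\}.$$

There are finitely many patterns, so $h_s$ is a bounded Borel function from the sphere to a Euclidean space. By independence, property 3 is equivalent to

$$E\,h_\xi(R^{\mathrm T}v)=0\quad\text{for every unit vector }v.\tag{3}$$

*Step 1: the error has mean zero.* If $R$ is Haar distributed then $(U\oplus V)^{\mathrm T}R^{\mathrm T}v$ is uniform on the sphere and independent of $(\lambda,\mu)$. Hence

$$\int h_s(R^{\mathrm T}v)\,dR=0\quad\text{for all }s,v.\tag{4}$$

*Step 2: the error vanishes as $s\to0$.* Suppose $v'\ne0$ and $v''\ne0$. Put $y=\lambda(U^{\mathrm T}v')^2$ and $y'=\mu(V^{\mathrm T}v'')^2$. For nonzero $c\in C^n$ we have $c^{\mathrm T}(\lambda Z^2)\ne0$ almost surely. Balance then gives $c^{\mathrm T}y\neq0$ almost surely. Consequently, almost surely, for all sufficiently small $s$ and all $(c,c')\in C^n\times C^m$,

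$$\operatorname{sgn}(c^{\mathrm T}y+s\,c'^{\mathrm T}y')=\begin{cases}\operatorname{sgn}(c^{\mathrm T}y),&c\ne0,\\ \operatorname{sgn}(c'^{\mathrm T}y'),&c=0.\end{cases}$$

So $S(y,sy')$ is eventually equal to a fixed function of $(S(y),S(y'))$. The same holds, with the same function, for $\lambda Z^2$ and $\mu Z'^2$. Balance and independence give

$$(S(y),S(y'))\overset{\mathcal D}=(S(\lambda Z^2),S(\mu Z'^2)).$$

It follows that $h_s(v)\to0$ for almost every $v$ on the sphere.

*Step 3: smoothing.* Let $q$ be the probability density on $O(N)$ proportional to $(N+\operatorname{tr}R)^d$. The function $N+\operatorname{tr}R$ is continuous and nonnegative, and its only maximiser is $I$. We can therefore fix an integer $d$ so large that $q$ gives mass at most $\delta/2$ to $\{\|R-I\|>\delta\}$. Define

$$H_s(v)=\int q(R)\,h_s(R^{\mathrm T}v)\,dR .$$

Fix a unit vector $e$. Every unit vector is $Qe$ for some $Q\in O(N)$, and invariance of Haar measure gives

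$$H_s(Qe)=\int q(QR)\,h_s(R^{\mathrm T}e)\,dR.\tag{5}$$

Each coordinate of (5) is a polynomial of degree at most $d$ in the entries of $Q$. The space $\mathcal W=\operatorname{span}\{H_s:0<s<b\}$ is thus finite-dimensional. Equation (5), step 2 and bounded convergence also show that $H_s\to0$ uniformly as $s\to0$.

*Step 4: cancellation.* If $\mathcal W=\{0\}$, take $R$ with density $q$ and $\xi=b/2$. Otherwise choose $s_1,\ldots,s_r\in(0,b)$ such that $H_{s_1},\ldots,H_{s_r}$ is a basis of $\mathcal W$, and write

$$H_s=\sum_{k=1}^r\alpha_k(s)H_{s_k}.$$

Each $\alpha_k(s)$ tends to zero with $s$. Fix $s$ so small that $|\alpha_k(s)|\sup|q-1|\le\delta/(2r)$ for all $k$. Writing $\epsilon_s$ for the point mass at $s$, give $(R,\xi)$ the distribution

$$\Big(1-\frac\delta2\Big)q(R)\,dR\otimes\epsilon_s+\sum_{k=1}^r\Big[\frac{\delta}{2r}-\Big(1-\frac\delta2\Big)\alpha_k(s)\{q(R)-1\}\Big]dR\otimes\epsilon_{s_k}.$$

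Each bracket is nonnegative and has integral $\delta/(2r)$. This is therefore a probability measure with properties 1 and 2. By (4), the constant terms in the brackets contribute nothing to (3). Hence

$$E\,h_\xi(R^{\mathrm T}v)=\Big(1-\frac\delta2\Big)\Big\{H_s(v)-\sum_{k=1}^r\alpha_k(s)H_{s_k}(v)\Big\}=0$$

for every unit vector $v$. □

### 4.2. The random covariance operator

We can now prove the main result. The ratios of consecutive eigenvalues may be prescribed, except along an infinite set of indices that can be as sparse as we wish.

**Theorem 1.** *Let $C\supset\{-1,0,1\}$ be finite, let $\ell_1>\ell_2>\cdots>0$ be summable, and let $0=n_0<n_1<n_2<\cdots$ be integers. There exist a random orthonormal basis $(u_j)$ of $\mathcal H$ and independent, finitely valued random variables $1=\xi_1>\xi_2>\cdots>0$ such that the operator*

$$\Sigma=\sum_{j\ge1}\lambda_j\,u_j\otimes u_j,\qquad \lambda_j=\xi_k\ell_j\ \text{ for } n_{k-1}<j\le n_k,$$

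*is injective, satisfies assumption 1 and is $C$-exact. In particular, $P_{ij}(f;1)=\Pi_{ij}(1)$ for all $i<j$ and all nonzero $f\in\mathcal H$.*

*Proof.* Let $\mu_k=(\ell_j)_{n_{k-1}<j\le n_k}$, and let $V_k\in O(n_k-n_{k-1})$ be independent Haar matrices. Start with the balanced pair $(U_1,\lambda^{(1)})=(V_1,\mu_1)$.

For $k\ge2$, apply lemma 1 to $(U_{k-1},\lambda^{(k-1)})$ and $(V_k,\mu_k)$. Take $\delta=2^{-k}$, and take $b$ to be the smallest value of $\xi_{k-1}$. This gives $(R_k,\xi_k)$ and the balanced pair

$$U_k=R_k(U_{k-1}\oplus V_k),\qquad\lambda^{(k)}=(\lambda^{(k-1)},\xi_k\mu_k).$$

The distribution of $(R_k,\xi_k)$ is determined by the distributions at earlier stages, and does not depend on their outcomes. We may therefore take all the $V_k$ and all the pairs $(R_k,\xi_k)$ to be mutually independent.

Identify $\mathbb R^{n_k}$ with $\mathcal H_k=\operatorname{span}(e_1,\ldots,e_{n_k})$, and extend $R_k$ by the identity on $\mathcal H_k^\perp$. The Borel–Cantelli lemma gives $\sum_k\|R_k-I\|<\infty$ almost surely. The limits

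$$T_k=\lim_{m\to\infty}R_mR_{m-1}\cdots R_{k+1}$$

therefore exist in operator norm and are unitary. Moreover $\|T_k-I\|\le\sum_{m>k}\|R_m-I\|\to0$, and $T_k$ is independent of $(U_k,\lambda^{(k)})$.

Put $u_j=T_1(V_1\oplus V_2\oplus\cdots)e_j$. This is an orthonormal basis, and $u_j=T_kU_ke_j$ whenever $j\le n_k$. The $\lambda_j$ are positive, strictly decreasing and bounded by $\ell_j$. So $\Sigma$ is injective and satisfies assumption 1.

Fix $f\neq0$, and let $v_k$ be the orthogonal projection of $T_k^*f$ onto $\mathcal H_k$. Then

$$(\langle f,u_j\rangle)_{j\le n_k}=U_k^{\mathrm T}v_k .$$

Condition on $T_k$. On the event $\{v_k\ne0\}$, balance shows that the pattern of the first $n_k$ terms of $y^f$ has the same distribution as that of $y^*$. For fixed $n$, the distributions of $S(y_1^f,\ldots,y_n^f)$ and $S(y_1^*,\ldots,y_n^*)$ thus differ in total variation by at most $P(v_k=0)$, whenever $n_k\ge n$.

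This bound tends to zero because $v_k\to f\ne0$ almost surely. The two distributions are equal for every $n$, and hence $S(y^f)\overset{\mathcal D}=S(y^*)$. □

**Remark 1.** Jones, Artemiou and Li (2020, section 4.3) also raise the question of joint probabilities. For our operator and $i<j<k$, the probability $P(\rho_i^2\ge\rho_j^2\ge\rho_k^2)$ is eight times the probability that $\lambda_i^{1/2}Z_i\ge\lambda_j^{1/2}Z_j\ge\lambda_k^{1/2}Z_k\ge0$. The trivariate normal orthant formula evaluates it as

$$1-\frac2\pi E\left\{\arctan\sqrt{\frac{\lambda_k}{\lambda_j}}+\arcsin\frac{\lambda_j}{\sqrt{(\lambda_i+\lambda_j)(\lambda_j+\lambda_k)}}\right\}.$$

### 4.3. Predictors, kernels and arbitrary conditional distributions

It remains to check that $\Sigma$ is the covariance operator of some predictor. For functional data, identify $\mathcal H$ with the continuous linear functionals on $L^2[0,1]$ and take $X\mid\Sigma\sim N(0,\Sigma)$. This is KPCA with the linear kernel. A real predictor is also possible.

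**Proposition 1.** *For the operator of theorem 1, there is a nonrandom bounded continuous kernel on $\mathbb R$ whose reproducing kernel Hilbert space is isometric to $\mathcal H$, and a random distribution on $\mathbb R$ whose covariance operator is $\Sigma$.*

*Proof.* Put $L=\sum_j\ell_j$, $p_j=\ell_j/L$ and $z_j=(\lambda_j/p_j)^{1/2}u_j$. Then $\|z_j\|\le L^{1/2}$. By tightness, there are nonempty compact subsets $F_1,F_2,\ldots$ of the closed ball of this radius whose union almost surely contains every $\pm z_j$.

Every nonempty compact metric space is a continuous image of the Cantor set (Kechris, 1995, theorem 4.18). For each $m$, map a Cantor set in $[2m,2m+1]$ continuously onto $F_m$. Extend the map affinely across the bounded complementary intervals, and by a constant on the unbounded one. The result is a bounded continuous map $\varphi:\mathbb R\to\mathcal H$ whose range has dense span. Thus $f\mapsto\langle f,\varphi(\cdot)\rangle$ is an isometry from $\mathcal H$ onto the space with kernel $K(x,x')=\langle\varphi(x),\varphi(x')\rangle$.

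For $z$ in the range of $\varphi$, let $\chi(z)=\min\{x\ge0:\varphi(x)=z\}$. This map is Borel, since $\{\chi\le a\}=\varphi([0,a])$ is compact. Given $\Sigma$, let $X$ take each of the values $\chi(z_j)$ and $\chi(-z_j)$ with probability $p_j/2$. Then $\varphi(X)$ has conditional mean zero and conditional covariance $\sum_jp_j\,z_j\otimes z_j=\Sigma$. □

Nature may also choose the conditional distribution of the response at random, as in theorem 4 of Jones, Artemiou and Li (2020).

**Corollary 1.** *Let $X$ have the covariance operator $\Sigma$ of theorem 1. Let $\nu$ be a random conditional distribution with*

$$Y\mid(X,\nu)\sim\nu,\qquad\nu\perp\!\!\!\perp(X,\Sigma),\qquad Y\perp\!\!\!\perp\Sigma\mid(X,\nu).$$

*Suppose that $m_\nu=\int g(y)\,\nu(dy,\cdot)$ is a random element of $\mathcal H\setminus\{0\}$ and that $\mathrm{Var}[g(Y)\mid\nu,\Sigma]<\infty$ almost surely. Then the pattern of $(\mathrm{Corr}^2[g(Y),u_j(X)\mid\nu,\Sigma])_{j\ge1}$ is independent of $\nu$ and is distributed as $S(y^*)$. In particular, these correlations satisfy (1) for all $i<j$.*

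*Proof.* By the calculation leading to (2), the sequence is a positive multiple of $y^{m_\nu}$. Since $\nu\perp\!\!\!\perp\Sigma$, we may condition on $\nu$ and apply theorem 1. □

## 5. Limits on the predictive power of KPCA in infinite dimensions

Throughout this section, $\Sigma$ is any random covariance operator that satisfies assumption 1. The results apply to every kernel.

### 5.1. Gaussian regression functions

We use an auxiliary random regression function, as in lemma 4 of Jones, Artemiou and Li (2020), but we allow it to be anisotropic.

Let $(W_1,W_2)$ be centred normal with positive definite covariance matrix $B$. For $r>0$ put $G(B,r)=P(rW_2^2>W_1^2)$. Two centred jointly normal variables with correlation $\varrho$ have opposite signs with probability $\arccos(\varrho)/\pi$ (Sheppard, 1899). Applying this to $W_1\pm r^{1/2}W_2$ gives

$$G(B,r)=\frac1\pi\operatorname{arccot}\frac{B_{11}-rB_{22}}{2(r\det B)^{1/2}},\tag{6}$$

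where arccot takes values in $(0,\pi)$. In particular $G(I,r)=(2/\pi)\arctan(r^{1/2})$.

**Lemma 2.** *Let $A$ be a nonrandom bounded self-adjoint operator with $A\ge cI$ for some $c>0$. Let $B$ be the Gram matrix of $(A^{1/2}u_i,A^{1/2}u_j)$. Then*

$$E\,G(B,t\lambda_j/\lambda_i)\le1-\inf_{f\ne0}P_{ij}(f;t).$$

*Proof.* The function $f_m=A^{1/2}\sum_{k\le m}Z_ke_k$ is almost surely nonzero and is independent of $\Sigma$. Hence $P(t\,y_j^{f_m}>y_i^{f_m})$ is at most the right side. Given $\Sigma$, the pair $(\langle f_m,u_i\rangle,\langle f_m,u_j\rangle)$ is centred normal, and its covariance matrix tends to the positive definite matrix $B$. Bounded convergence finishes the proof. □

Taking $A=I$ gives $\inf_fP_{ij}(f;t)\le\Pi_{ij}(t)$. The arctangent value is thus an upper bound on any guarantee that covers all responses. Theorem 1 attains it for every pair at once.

Put $w(r)=r^{1/2}/(1+r)$, and note that $0<w\le1/2$.

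**Lemma 3.** *Fix $j>1$ and $t>0$. If $P_{1j}(f;t)\ge\Pi_{1j}(t)$ for every $f\ne0$, then every unit vector $v\in\mathcal H$ satisfies*

$$E[w(t\lambda_j/\lambda_1)\langle v,u_1\rangle^2]=E[w(t\lambda_j/\lambda_1)\langle v,u_j\rangle^2].\tag{7}$$

*Proof.* Let $r=t\lambda_j/\lambda_1$ and $a=(a_1,a_2)^{\mathrm T}=(\langle v,u_1\rangle,\langle v,u_j\rangle)^{\mathrm T}$. Apply lemma 2 with $A=I+s\,v\otimes v$ for $|s|\le1/2$. It shows that $s\mapsto E\,G(I+saa^{\mathrm T},r)$ has a maximum at $s=0$.

The argument of arccot in (6) is

$$\eta(s)=\frac{1-r+s(a_1^2-ra_2^2)}{2\{r(1+s\|a\|^2)\}^{1/2}}.$$

We have $\eta'(0)=(1+r)(a_1^2-a_2^2)/(4r^{1/2})$ and $1+\eta(0)^2=(1+r)^2/(4r)$. The derivative of $G(I+saa^{\mathrm T},r)$ at zero is therefore $w(r)(a_2^2-a_1^2)/\pi$.

Since $\|a\|\le1$, the total variation distance between $N(0,I+saa^{\mathrm T})$ and $N(0,I)$ is at most an absolute constant times $|s|$. The difference quotients are thus uniformly bounded, and we may differentiate under the expectation. The derivative vanishes at the maximum, which gives (7). □

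We will also use a consequence of Bessel's inequality and bounded convergence: there is a unit vector $v$ such that

$$E\langle v,u_1\rangle^2>0,\qquad E\langle v,u_j\rangle^2\to0\quad(j\to\infty).\tag{8}$$

Indeed, the limit holds for every $v$, and the inequality holds for at least one $e_k$.

### 5.2. Restrictions on the eigenvalues

The next result needs only one side of (1), and only comparisons with the first component.

**Theorem 2.** *Suppose that $P_{1j}(f;1)\ge\Pi_{1j}(1)$ for all $j>1$ and all $f\neq0$. Put $r_j=(\lambda_j/\lambda_1)^{1/2}$. Then:*

1. *the sequences $(\lambda_j)$ and $(u_j\otimes u_j)$ are not independent;*
2. *$\sum_j\lambda_j^{1/2}<\infty$ almost surely;*
3. *$r_j/E(r_j)\to0$ in probability.*

*Proof.* Under independence, (7) would give $E\langle v,u_1\rangle^2=E\langle v,u_j\rangle^2$ for all $j$ and $v$. This contradicts (8) and proves part 1.

For part 2, sum (7) over $j$ and use $r_j/2\le w(r_j^2)\le1/2$. Bessel's inequality gives

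$$E\Big[\langle v,u_1\rangle^2\sum_{j>1}r_j\Big]\le E\sum_{j>1}\langle v,u_j\rangle^2\le1 .$$

Apply this with $v=e_k$ for every $k$. Some $\langle e_k,u_1\rangle$ is nonzero, so $\sum_jr_j<\infty$ almost surely.

For part 3, put $m_j=E(r_j)$, which tends to zero. If the claim fails, there is $\gamma>0$ such that $P(r_j\ge\gamma m_j)\ge3\gamma$ for infinitely many $j$. Fix $0<\varepsilon<\gamma^2/2$. Choose a nonrandom orthogonal projection $J$ of finite rank with $P(\|(I-J)u_1\|>\varepsilon)\le\gamma$.

Let $A=\varepsilon^2J+(I-J)$, and let $B$ be the matrix of lemma 2 for the pair $(1,j)$. The entry $B_{11}$ does not depend on $j$, and it is at most $2\varepsilon^2$ with probability at least $1-\gamma$. Since $Ju_j\to0$, we have $B_{22}\to1$ and $B_{12}\to0$ almost surely. Hence $2(\det B)^{1/2}/B_{11}\to2B_{11}^{-1/2}$. For large $j$, it follows from (6) that, with probability at least $1-2\gamma$,

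$$G(B,r_j^2)\ge\frac1\pi\arctan\frac{2r_j(\det B)^{1/2}}{B_{11}}\ge\frac1\pi\arctan\frac{r_j}\varepsilon .$$

By lemma 2, for infinitely many $j$,

$$\frac2\pi m_j\ge\frac2\pi E(\arctan r_j)=1-\Pi_{1j}(1)\ge E\,G(B,r_j^2)\ge\frac\gamma\pi\arctan\frac{\gamma m_j}\varepsilon .$$

Dividing by $m_j$ and letting $j\to\infty$ gives $2\ge\gamma^2/\varepsilon$, a contradiction. □

Part 3 says that the mean of $r_j$ is carried by events of vanishing probability. In particular, $\lambda_j/\lambda_1$ cannot stay between two fixed positive multiples of a nonrandom sequence.

Exactness for subsets excludes power laws of every exponent. The proof uses an idea from the theory of qualitative probability (Savage, 1954): when a total is spread over many small terms, comparisons between subsets reveal their relative sizes.

**Theorem 3.** *Suppose that $\lambda_j=j^{-\alpha+o(1)}$ almost surely, where $\alpha$ is a finite random variable. Then $\Sigma$ is not $\{-1,0,1\}$-exact.*

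*Proof.* Write $y(A)=\sum_{j\in A}y_j$. For $\beta>0$, consider the following property of a nonnegative sequence $y$. There are strictly increasing integers $N_k\ge2^{k/\beta}$, defined for all large $k$, such that each block $I_k=\{N_k,\ldots,N_{k+1}-1\}$ splits into two sets whose sums are both less than $y(I_{k+1})$.

This property depends only on $S(y)$. The set $D_\beta$ of patterns that have it is a projection of a Borel set. It is therefore measurable for the completion of every Borel probability measure (Kechris, 1995, theorem 21.10).

Suppose first that $S(y^f)\in D_\beta$. Then $y^f(I_{k+1})>y^f(I_k)/2$ for large $k$. So for some $c>0$ and all large $k$,

$$\lambda_{N_k}\|f\|^2\ge y^f(I_k)\ge c\,2^{-k}\ge c\,N_k^{-\beta}.$$

This forces $\alpha\le\beta$.

We next show that $S(y^*)\in D_\beta$ almost surely on $\{\alpha<\beta+1\}$. Let $\tau_n=\sum_{j\ge n}y_j^*$, which is finite and tends to zero. Almost surely $Z_n^2=O(\log n)$. Together with the strong law of large numbers, this gives

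$$y_n^*\le n^{-\alpha+o(1)},\qquad\tau_n\ge\lambda_{2n}\sum_{j=n}^{2n}Z_j^2=n^{1-\alpha+o(1)}.$$

Hence $y_n^*/\tau_n\to0$.

Choose $\beta'$ with $\max(0,\alpha-1)<\beta'<\beta$, and put $\kappa=2^{-\beta'/\beta}\in(1/2,1)$. Let $N_k$ be the first $n$ with $\tau_n\le\kappa^k$. Since $\tau_{n+1}/\tau_n\to1$, we have $\tau_{N_k}\sim\kappa^k$, and $N_k$ is eventually strictly increasing. For large $k$ we also have $N_k^{-\beta'}\le\tau_{N_k}\le\kappa^k$, which gives $N_k\ge2^{k/\beta}$.

Now $y^*(I_k)\sim(1-\kappa)\kappa^k$, and the largest term in $I_k$ is $o(\kappa^k)$. So $I_k$ splits into two sets, each with sum $(1/2+o(1))\,y^*(I_k)$. As $\kappa>1/2$, both sums are eventually less than $y^*(I_{k+1})$. Thus $S(y^*)\in D_\beta$.

Exactness would therefore give $P(\alpha<\beta+1)\le P(\alpha\le\beta)$ for every $\beta>0$. Finite trace implies $P(\alpha\le1/2)=0$. Induction then gives $P(\alpha\le k/2)=0$ for every $k$, contradicting the finiteness of $\alpha$. □

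### 5.3. Restrictions on the margins

Under unitary invariance in finite dimensions, $P_{ij}(f;t)=\Pi_{ij}(t)$ for every $t>0$. Our last result shows that this cannot hold in infinite rank, so the finiteness of $C$ in theorem 1 cannot be dropped.

**Theorem 4.** *Suppose that $T\subset(0,\infty)$ either has an accumulation point in $(0,\infty)$, or contains an increasing unbounded sequence with bounded consecutive ratios. Then $P_{1j}(f;t)<\Pi_{1j}(t)$ for some $t\in T$, $j>1$ and $f\ne0$.*

*Proof.* Suppose not. Then (7) holds for all $t\in T$ and $j>1$. Fix $v$ as in (8), and put $a_j=\langle v,u_j\rangle$.

In the first case, define

$$F(z)=E\,\frac{a_j^2-a_1^2}{2\cosh[\{z+\log(\lambda_j/\lambda_1)\}/2]},\qquad|\operatorname{Im}z|<\pi .$$

The modulus of the denominator is at least $2\cos(\operatorname{Im}z/2)$, so $F$ is holomorphic. For real $z$ we have $w(e^z)=1/\{2\cosh(z/2)\}$, so (7) says that $F$ vanishes on $\log T$. By the identity theorem, $F$ vanishes everywhere. Fubini's theorem gives

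$$0=\int_{\mathbb R}F(z)\,dz=\pi E(a_j^2-a_1^2)$$

for every $j$. This contradicts (8).

In the second case, pass to a subsequence $(t_k)$ with $2\le t_{k+1}/t_k\le M$, where $M\ge t_1$ is a constant. For $0<r\le1$ put $W(r)=\sum_kw(t_kr)$. The bound $w(x)\le\min(x^{1/2},x^{-1/2})$ gives $W(r)\le2/(1-2^{-1/2})<7$. The first $k$ with $t_kr\ge1$ has $t_kr\le M$, so $W(r)\ge w(M)$. Summing (7) over $k$ gives $w(M)E(a_1^2)\le7E(a_j^2)$ for every $j$. This again contradicts (8). □

**Corollary 2.** *Let $T\subset[1,\infty)$ be bounded. There is a random covariance operator satisfying assumption 1 with $P_{ij}(f;t)=\Pi_{ij}(t)$ for all $t\in T$, $i<j$ and $f\ne0$ if and only if $T$ is finite.*

*Proof.* If $T$ is finite, apply theorem 1 with $C=\{-1,0,1\}\cup\{-t:t\in T\}$. Otherwise $T$ has an accumulation point in $[1,\infty)$, and theorem 4 applies. □

## 6. Conclusion

The arctangent law does not require a finite-dimensional kernel space. For a suitable random covariance operator, the ranking of all the components and all their finite subsets has one distribution, whichever nonzero regression function in the space is used. The same cannot be achieved for the sizes of the correlation ratios. By theorem 4, the formula must fail somewhere in every interval of margins.

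Theorem 1 is an existence result, and we make no claim that real data are generated in this way. Theorem 2 shows that any exact law of infinite rank relies on rare fluctuations of the spectrum. The construction gives no explicit rate for the factors $\xi_k$. The kernel of proposition 1 is built for the operator, and we have not obtained the law for a prescribed nonlinear kernel such as the Gaussian one.

One gap concerns the pairwise law alone. Theorem 2 excludes eigenvalues of order $j^{-\alpha}$ for $\alpha\le2$, even on an event of positive probability. Theorem 3 excludes almost sure power laws of every exponent, but it uses comparisons between subsets. We do not know whether (1) by itself is compatible with a power law of exponent greater than two.
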